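# Separating Counterfactual Explanations from Adversarial Examples: A Learning-Theoretic Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual explanations and adversarial examples are computed by nearly the same algorithms. A decision maker who issues explanations may therefore only be teaching applicants to exploit the errors of its model. We determine when training can prevent this. Suppose that the ground truth lies in a class of VC dimension $d$. For every data distribution, and every explanation method or attack that can be run repeatedly during training, we learn a classifier of error $\varepsilon$ on which the method returns a falsely accepted point with probability at most $\delta$. The method has full access to the classifier, no counterfactual is ever labeled, and the cost function is arbitrary. The learner uses $\tilde O(d/(\varepsilon\delta))$ labels, which is optimal up to logarithms, and finite VC dimension is necessary. The number of unlabeled examples is polynomial in $d$ and the dual VC dimension. We prove that the second dependence is unavoidable: for some classes, every learner needs $2^{\Omega(d)}$ examples or runs.

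## 1 Introduction

When a model denies someone a loan, a *counterfactual explanation* tells them what to change in order to be accepted [1, 2]. Most methods search for a nearby input on the favorable side of the decision boundary. The advice is useful only if a person who follows it becomes qualified.

*Adversarial examples* come from the same search [3, 4, 5], but their purpose is to make the model wrong. Pawelczyk et al. [6] made the resemblance precise. They compared popular counterfactual methods with popular attacks, for locally linear models and for shared generative models, and found the outputs to be close or equal. They closed by asking whether issuing explanations amounts to deceiving one's own model, and whether better designs exist.

High accuracy does not settle these questions. Accuracy is measured on the data distribution, whereas an explanation method chooses its outputs after inspecting the model. It can send every applicant into an error region of measure zero. If that region is patched, the method can move to another one.

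**Present Work.** We leave the explanation method unchanged and train the classifier so that the method's outputs are truly qualified.

1. *Any accurate model can be repaired without labels* (Theorem 1). Suppose that its false positives have mass at most $\alpha$. By rejecting a further $O(\alpha/\delta)$ of the population, we bring the probability of an adversarial counterfactual down to $\delta$. The guarantee concerns the method's response to the *repaired* model.
2. *VC dimension characterizes the problem* (Theorem 2), and the optimal number of labels is $\tilde\Theta(d/(\varepsilon\delta))$ (Proposition 1). For almost every individual, the nearest counterfactual of the learned model costs no more than the valid advice of any policy that stays within the data distribution (Corollary 1).
3. *The problem can be exponentially harder than classification* (Theorem 3). At constant accuracy, $O(d)$ labels and $O(d^2)$ runs suffice when unlabeled data are plentiful. The worst-case total number of examples and runs is nevertheless $2^{\Theta(d)}$.

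The results are statistical. We report no experiments and do not claim polynomial running time.

## 2 Related Work

**Adversarial examples.** Montasser et al. [7] showed that VC classes are robustly learnable when perturbations are assumed to preserve the label. In recourse, the perturbation is meant to change it.

The closest results allow a classifier to abstain. Goldwasser et al. [8] handle all VC classes, but the test distribution or test set is fixed before the rejection rule is chosen. In the injection model of Goel et al. [9], adversarial points arrive in a stream and their labels are revealed. There, general VC classes are learnable if the data distribution is known [9] or the adversary is oblivious [10]. Adaptive adversaries under an unknown distribution have been handled for classes with additional structure [9, 10, 11]. See [12, 13] for sharper trade-offs and the agnostic case. In our setting the distribution is unknown, the attack reads the final classifier, and its outputs are unlabeled. In exchange, we can run it repeatedly.

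**Counterfactual explanations.** Validity under a change of model has been studied for competing accurate models [14] and for bounded parameter shifts [15]. König et al. [16] obtain real improvement from causal knowledge. Attias et al. [17] study PAC learning when agents improve and ties are broken adversarially. They give classes of finite VC dimension that are not learnable in their model. Distributions that react to a deployed model are also the subject of performative prediction [18].

**Connections between adversarial examples and counterfactual explanations.** Freiesleben [19] argued that misclassification is what distinguishes the two notions. Leemann et al. [20] accordingly defined *non-adversarial recourse*, and we adopt their notion. They derived optimal cost weights for linear models and found empirically that the model often matters more than the cost. To our knowledge, no distribution-free guarantee for general VC classes was known.

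**Techniques.** Our potential comes from follow-the-perturbed-leader [21], with samples as perturbations as in smoothed online learning [22]. Lemma 1 is in the spirit of the leave-one-out arguments used in the injection model [9, 11]. Controlling a vote at all inputs through the dual VC dimension follows [23, 7]. Proposition 1 adapts the idea of the lower bound in [8]. The lift in Theorem 3 is replicated secret sharing [24], and it resembles the covers of Hodkinson and Otto [25].

## 3 Preliminaries

**Notation.** We identify a classifier with the set $S\subseteq\mathcal X$ that it accepts. Individuals are drawn from an unknown distribution $\mu$. The qualified inputs form an unknown set $c^*$ in a known class $\mathcal C$. We assume measurability throughout, which is automatic when $\mathcal X$ and $\mathcal C$ are countable.

Let $d\ge1$ bound the VC dimension of $\mathcal C$. Let $d^*\ge1$ bound its dual VC dimension, that is, the VC dimension of the sets $\{c\in\mathcal C:y\in c\}$ for $y\in\mathcal X$. One can always take $d^*<2^{d+1}$ [26]. For linear classifiers and ReLU networks, both dimensions are polynomial in the size of the model [27].

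### 3.1 Counterfactual explanation methods

**Definition 1** (Explainer). An *explainer* is a randomized map $R$ that takes a description of a classifier $S$ and an input $x$, and returns $R(S,x)\in\mathcal X\cup\{\bot\}$. A *run* is one call to $R$. Runs use fresh randomness and share no memory.

The description may include all the data used to build $S$. The map $R$ may be computationally unbounded, and it may depend on $\mu$ and $c^*$. The learner can only run it. The definition covers the methods compared in [6] (SCFE, C-CHVAE, C&W, DeepFool and NAE), with gradient methods applied to any surrogate score for $S$. It also covers exact cost minimization under arbitrary actionability constraints.

### 3.2 Adversarial counterfactuals

An output is *adversarial* if it is accepted but unqualified. For a learned classifier $S$, put

$$\operatorname{err}(S)=\mathbb E\,\mu(S\triangle c^*),\qquad \operatorname{adv}_c(S)=\Pr[R(S,x)\in S\setminus c].$$

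Both quantities average over training. The second also averages over a fresh $x\sim\mu$ and the coins of $R$.

**Definition 2.** The class $\mathcal C$ is *learnable with non-adversarial counterfactuals* if, for all $\varepsilon,\delta\in(0,1)$, some learner achieves $\operatorname{err}(S)\le\varepsilon$ and $\operatorname{adv}_{c^*}(S)\le\delta$ for all $\mu$, $c^*\in\mathcal C$ and $R$. It may use labeled examples, unlabeled examples and runs, in numbers bounded in terms of $\mathcal C,\varepsilon,\delta$.

The output must be allowed to lie outside $\mathcal C$. For example, let $\mathcal C=\{\{a\},\{b\}\}$ and let $\mu$ sit on a third point. Both members have zero error. A learner that returns one of them produces an adversarial nearest counterfactual with probability at least $1/2$, for one of the two ground truths.

We use the following standard consequence of the relative deviation inequalities [28, Theorem 5.1].

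**Fact 1.** There is a universal constant $\kappa$ with the following property. Let $\eta\in(0,1)$ and $n(d,\eta)=\lceil\kappa d\log(2/\eta)/\eta\rceil$. Let $\hat P$ be the empirical measure of $n(d,\eta)$ independent draws from $P$. For any class of VC dimension at most $d$, with probability at least $1-\eta$, all its members $f$ satisfy

$$\hat P(f)\le2P(f)+\eta\quad\text{and}\quad P(f)\le2\hat P(f)+\eta .$$

## 4 Theoretical Analysis

We first give the repair procedure (Sec. 4.1), then derive the characterization (Sec. 4.2), and finally turn to lower bounds (Sec. 4.3).

### 4.1 Repairing a model

We are given a classifier $H$, not necessarily in $\mathcal C$, and parameters $\alpha,\delta\in(0,1)$. Set

$$\eta=\delta/12,\quad M=n(d,\alpha),\quad N=n(d,\eta),\quad k=n(d^*,\eta),\quad T=\lceil32\alpha M/\eta\rceil .$$

If $\alpha>\eta$, output $\emptyset$. Otherwise draw $M$ unlabeled examples, with empirical measure $\hat\mu$, and form the family of plausible false-positive regions

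$$\mathcal F=\{H\setminus c:\ c\in\mathcal C,\ \hat\mu(H\setminus c)\le3\alpha\}.$$

If $\mathcal F$ is empty, output $H$. For a finitely supported measure $g$, let

$$\Psi(g)=\max_{f\in\mathcal F}g(f).$$

Evaluating $\Psi$ is a weighted empirical risk minimization over $\mathcal C$ with one constraint.

Write $\langle y\rangle$ for the unit mass at $y$. A *perturbation* is a random measure $Z=\langle z_1\rangle+\dots+\langle z_m\rangle$, where $m$ is uniform on $\{0,\dots,M-1\}$ and the $z_i$ are fresh draws from $\mu$. Define

$$U(g,Z)=\{y:\ \Psi(g+Z+\langle y\rangle)\ge\Psi(g+Z)+\tfrac12\}.$$

The random classifier $S_g$ draws $k$ independent perturbations and accepts

$$S_g=\{y\in H:\ y\in U(g,Z_i)\text{ for at most }\eta k\text{ indices }i\}.$$

Its description includes $g$ and $Z_1,\dots,Z_k$. Let $\nu_g$ be the law of $R(S_g,x)$ for $x\sim\mu$, where an output outside $S_g$ is replaced by $\bot$. The symbol $\bot$ belongs to no $f\in\mathcal F$.

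**Algorithm.** Start from $g_1=0$. For $t=1,\dots,T$:

1. Draw $N$ independent samples from $\nu_{g_t}$, building a new copy of $S_{g_t}$ for each run. Let $\hat\nu_t$ be their empirical measure.
2. Set $g_{t+1}=g_t+\frac12\hat\nu_t$.

Output a new copy of $S_{g_t}$, for a uniformly random $t\in\{1,\dots,T\}$.

Thus $g$ records where the explainer has sent people. A point is rejected if it is often needed to worsen the worst plausible account of that record. The first lemma shows that natural points are rarely rejected.

**Lemma 1** (Few natural points are rejected). *Suppose that $\mu(f)\le7\alpha$ for all $f\in\mathcal F$. Then $\mathbb E\,\Psi(Z)\le16\alpha M$, and $\mathbb E\,\mu(H\setminus S_g)\le32\alpha/\eta$ for every $g$.*

*Proof sketch.* Adding a natural point to $Z$ increases $m$ by one, so the expected increments of $\Psi$ telescope. See Appendix A.1.

The main difficulty is that the explainer sees $Z_1,\dots,Z_k$. It may find a point that avoids these $k$ sets $U(g,Z_i)$ and yet lies in $U(g,Z)$ for almost every fresh $Z$. The sets $U(g,Z)$ need not form a VC class, so uniform convergence does not rule this out. We show that it is enough to control one near-maximizer per perturbation.

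**Lemma 2** (Decoupling). *Fix $g$. Let $F$ be any fixed map from perturbations to $\mathcal F$ such that $(g+Z)(F(Z))\ge\Psi(g+Z)-\frac12$ for all $Z$. Then $\mathbb E_Z\,\nu_g(F(Z))\le4\eta$.*

*Proof sketch.* We have $F(Z)\subseteq U(g,Z)$. The sets $F(Z_i)$ are independent members of $\mathcal F$, so Fact 1 applies to the dual class, although the algorithm never computes $F$. See Appendix A.2.

**Theorem 1** (Label-free repair). *For every $\mu$, $H$ and $R$, the algorithm outputs $S\subseteq H$ such that*

$$\mathbb E\,\mu(H\setminus S)\le400\,\alpha/\delta,$$

*and*

$$\operatorname{adv}_c(S)\le\delta\quad\text{for every }c\in\mathcal C\text{ with }\mu(H\setminus c)\le\alpha .$$

*It uses no labels, $\tilde O(d^2/\delta^2)$ runs, and $\tilde O(d^3d^*/(\alpha\delta^3))$ unlabeled examples.*

*Proof sketch.* The potential $\mathbb E_Z\Psi(g_t+Z)$ bounds the mass that $g_t$ puts on every plausible error region. By Lemma 2 it grows by at most $5\eta$ per round in expectation. See Appendix A.3.

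The conclusion holds for each such $c$, whether or not it is the ground truth. The counterfactuals therefore also remain valid under any fixed competing model in $\mathcal C$ that agrees with $H$ on all but an $\alpha$ fraction of the data.

**Remark** (Noisy outcomes). Suppose that an applicant at $y$ succeeds with probability $p(y)$, and that a score $\hat p$ has mean squared distance at most $s^2$ from $p$. Take $H=\{\hat p\ge\frac12+\gamma\}$ and $c=\{p\ge\frac12\}$. Markov's inequality gives $\mu(H\setminus c)\le s^2/\gamma^2$, so Theorem 1 applies whenever $c\in\mathcal C$.

### 4.2 Learnability and the cost of recourse

**Theorem 2** (Characterization). *A class is learnable with non-adversarial counterfactuals if and only if its VC dimension is finite. In that case it suffices to use*

$$O\!\left(\frac{d+\log(1/(\varepsilon\delta))}{\varepsilon\delta}\right)\text{ labels},\qquad\tilde O\!\left(\frac{d^2}{\delta^2}\right)\text{ runs},\qquad\tilde O\!\left(\frac{d^3d^*}{\varepsilon\delta^4}\right)\text{ unlabeled examples}.$$

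*Proof sketch.* Learn $H$ to error of order $\varepsilon\delta$ and repair it. See Appendix A.4.

One might worry that validity is obtained by making recourse expensive or unavailable. To address this, fix any function $\operatorname{cost}:\mathcal X^2\to[0,\infty]$, where infinite cost marks a forbidden action. Call a randomized policy $\pi$ *$K$-plausible* if $\Pr_{x\sim\mu}[\pi(x)\in B]\le K\mu(B)$ for all $B\subseteq\mathcal X$. The policy may know $\mu$ and $c^*$, but it is independent of our training.

**Corollary 1** (Individual cost). *Suppose that $R$ returns a cheapest accepted point whenever some accepted point has finite cost. Let $S$ be as in Theorem 2, and let $\pi$ be $K$-plausible. With probability at least $1-\delta-K\varepsilon$, if $\pi(x)$ is qualified and has finite cost, then*

$$R(S,x)\in S\cap c^*\quad\text{and}\quad\operatorname{cost}(x,R(S,x))\le\operatorname{cost}(x,\pi(x)).$$

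*Proof.* We have $\Pr[\pi(x)\in c^*\setminus S]\le K\,\mathbb E\mu(c^*\setminus S)\le K\varepsilon$. Outside this event, a qualified $\pi(x)$ is among the points over which $R$ minimizes. The output of $R$ is adversarial with probability at most $\delta$. ∎

**Remark** (Worst-case attacks). Let $R$ be an auditor that returns a falsely accepted point within reach of $x$ whenever one exists. Theorem 2 then says that, with probability at least $1-\delta$, an individual can reach no such point. This protects against all methods with the same action sets at once.

### 4.3 Lower bounds

The product $\varepsilon\delta$ in the label bound is necessary, even in the most favorable setting.

**Proposition 1** (Labels). *Let $d\ge1$ and $\varepsilon,\delta\le1/32$. There are a class of VC dimension $d$, a known distribution and a known nearest-counterfactual explainer for which every learner needs $\Omega(d/(\varepsilon\delta))$ labeled examples.*

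*Proof sketch.* Hide $d$ unqualified points among about $d/\delta$ rare destinations. See Appendix A.5.

The dual VC dimension enters our analysis only through Lemma 2, and it plays no role in ordinary classification. The next theorem shows that it cannot be removed.

**Theorem 3** (Exponential lower bound). *For every $n\ge2$ there is a finite class of VC dimension $O(\log n)$ with the following property. For every learner that uses at most $n$ examples and runs in total, even if all examples are labeled, there are $\mu$, $c^*$ and $R$ with*

$$\operatorname{err}(S)+\operatorname{adv}_{c^*}(S)\ge 2/5 .$$

*Proof sketch.* The domain is a graph built in $O(n)$ levels. Qualified data form a clique, and unqualified vertices form an independent set. Each level contains unqualified points that look exactly like fresh data until a key for that level is known. A run reveals at most two new keys in expectation. On the other hand, two unqualified points determine the outermost key, and this rigidity keeps the VC dimension logarithmic. See Appendix B.

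For $\varepsilon=\delta=1/10$, Theorems 2 and 3 show that the worst-case total number of examples and runs is $2^{\Theta(d)}$. Since $d^*<2^{d+1}$, they also show that a polynomial dependence on $d^*$ is necessary in the worst case.

## 5 Conclusion

Explanation methods and attacks may be the same algorithms, but the classifier determines whether their outputs are adversarial. For every class of finite VC dimension, the classifier can be trained so that they rarely are. The price is a factor of about $1/\delta$ in labels, together with unlabeled data whose worst-case amount is governed by the dual VC dimension.

We assumed that qualification is a function of the features, lies in a known class, and obeys the same rule after a person acts. We also assumed that runs share no memory. The explainer in Theorem 3 is artificial and depends on the hidden instance. Two questions remain. *Does the exponential lower bound persist for nearest counterfactuals under a known cost? For which model classes can the repair be carried out in polynomial time?*

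## References

[1] S. Wachter, B. Mittelstadt, C. Russell. Counterfactual explanations without opening the black box. *Harvard J. Law & Technology*, 2018.

[2] B. Ustun, A. Spangher, Y. Liu. Actionable recourse in linear classification. *FAT\**, 2019.

[3] C. Szegedy et al. Intriguing properties of neural networks. *ICLR*, 2014.

[4] S.-M. Moosavi-Dezfooli, A. Fawzi, P. Frossard. DeepFool. *CVPR*, 2016.

[5] N. Carlini, D. Wagner. Towards evaluating the robustness of neural networks. *IEEE S&P*, 2017.

[6] M. Pawelczyk, C. Agarwal, S. Joshi, S. Upadhyay, H. Lakkaraju. Exploring counterfactual explanations through the lens of adversarial examples. *AISTATS*, 2022.

[7] O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.

[8] S. Goldwasser, A. T. Kalai, Y. T. Kalai, O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.

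[9] S. Goel, S. Hanneke, S. Moran, A. Shetty. Adversarial resilience in sequential prediction via abstention. *NeurIPS*, 2023.

[10] J. Yu, M. Blanchard. Distribution-free sequential prediction with abstentions. arXiv:2602.17918.

[11] E. Edelman, S. Goel. Reliable abstention under adversarial injections. arXiv:2602.20111.

[12] M. Blanchard, E. Edelman, S. Goel, S. Narayanan, J. Yu. Tight mistake-abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579.

[13] O. Montasser. Agnostic online learning with reliable abstention. arXiv:2611.37947.

[14] M. Pawelczyk, K. Broelemann, G. Kasneci. On counterfactual explanations under predictive multiplicity. *UAI*, 2020.

[15] S. Upadhyay, S. Joshi, H. Lakkaraju. Towards robust and reliable algorithmic recourse. *NeurIPS*, 2021.

[16] G. König, T. Freiesleben, M. Grosse-Wentrup. Improvement-focused causal recourse. *AAAI*, 2023.

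[17] I. Attias, A. Blum, K. Naggita, D. Saless, D. Sharma, M. Walter. PAC learning with improvements. *ICML*, 2025.

[18] J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. *ICML*, 2020.

[19] T. Freiesleben. The intriguing relation between counterfactual explanations and adversarial examples. *Minds and Machines*, 2022.

[20] T. Leemann, M. Pawelczyk, B. Prenkaj, G. Kasneci. Towards non-adversarial algorithmic recourse. arXiv:2403.10330.

[21] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.

[22] N. Haghtalab, Y. Han, A. Shetty, K. Yang. Oracle-efficient online learning for smoothed adversaries. *NeurIPS*, 2022.

[23] S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. *J. ACM*, 2016.

[24] M. Ito, A. Saito, T. Nishizeki. Secret sharing scheme realizing general access structure. *Globecom*, 1987.

[25] I. Hodkinson, M. Otto. Finite conformal hypergraph covers and Gaifman cliques in finite structures. *Bull. Symbolic Logic*, 2003.

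[26] P. Assouad. Densité et dimension. *Ann. Inst. Fourier*, 1983.

[27] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[28] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

[29] S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 2016.

[30] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

## Appendix Summary

Appendix A proves Lemmas 1 and 2, Theorems 1 and 2, and Proposition 1. Appendix B proves Theorem 3 and can be read independently.

## A Proofs of the Upper Bounds and of Proposition 1

### A.1 Proof of Lemma 1

Draw $z_1,\dots,z_M$ independently from $\mu$, and let $Z^{(m)}=\sum_{i\le m}\langle z_i\rangle$. The family $\mathcal F$ has VC dimension at most $d$. By Fact 1, $\Psi(Z^{(M)})\le15\alpha M$ with probability at least $1-\alpha$, and it is always at most $M$. Since $\Psi$ is monotone,

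$$\mathbb E\,\Psi(Z)\le\mathbb E\,\Psi(Z^{(M)})\le16\alpha M .$$

Let $y\sim\mu$ be independent of $Z$. The increment $\Psi(g+Z+\langle y\rangle)-\Psi(g+Z)$ is nonnegative, so Markov's inequality gives

$$\Pr[y\in U(g,Z)]\le\frac2M\sum_{m=0}^{M-1}\mathbb E\big[\Psi(g+Z^{(m+1)})-\Psi(g+Z^{(m)})\big]=\frac2M\,\mathbb E\big[\Psi(g+Z^{(M)})-\Psi(g)\big].$$

Since $\Psi$ is subadditive, this is at most $32\alpha$. The expected number of indices $i$ with $y\in U(g,Z_i)$ is therefore at most $32\alpha k$. It exceeds $\eta k$ with probability at most $32\alpha/\eta$. ∎

### A.2 Proof of Lemma 2

If $y\in F(Z)$, then

$$\Psi(g+Z+\langle y\rangle)\ge(g+Z)(F(Z))+1\ge\Psi(g+Z)+\tfrac12 .$$

Hence $F(Z)\subseteq U(g,Z)$.

Put $a(y)=\Pr_Z[y\in F(Z)]$, with $a(\bot)=0$. Let $Z_1,\dots,Z_k$ be the perturbations that define $S_g$. Then $F(Z_1),\dots,F(Z_k)$ are independent and identically distributed in $\mathcal F$. The sets $\{f\in\mathcal F:y\in f\}$, for $y\in H$, form a class of VC dimension at most $d^*$. By Fact 1, with probability at least $1-\eta$,

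$$a(y)\le\frac2k\,\#\{i:y\in F(Z_i)\}+\eta\qquad\text{for all }y\in H .$$

On this event, every $y\in S_g$ has $a(y)\le3\eta$. A sample $Y\sim\nu_g$ lies in $S_g\cup\{\bot\}$, however the explainer chose it. By Fubini's theorem,

$$\mathbb E_Z\,\nu_g(F(Z))=\mathbb E\,a(Y)\le3\eta+\eta .\qquad∎$$

### A.3 Proof of Theorem 1

If $\alpha>\eta$, then $400\alpha/\delta>1$ and $S=\emptyset$ satisfies both claims. Assume that $\alpha\le\eta$.

By Fact 1, with probability at least $1-\alpha$ the initial sample has two properties:

- $\mu(f)\le7\alpha$ for every $f\in\mathcal F$;
- $H\setminus c\in\mathcal F$ whenever $c\in\mathcal C$ and $\mu(H\setminus c)\le\alpha$.

Condition on such a sample. If $\mathcal F$ is empty, nothing is rejected and no $c$ satisfies the hypothesis. Otherwise Lemma 1, applied conditionally on $g_t$, gives $\mathbb E\mu(H\setminus S)\le384\alpha/\delta$.

Define $\Phi(g)=\mathbb E_Z\Psi(g+Z)$. Fix $g_t$, write $\nu=\nu_{g_t}$, and let

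$$D=\sup_{f\in\mathcal F}\big(\hat\nu_t(f)-2\nu(f)\big).$$

Always $D\le1$, and Fact 1 gives $D\le\eta$ with probability at least $1-\eta$. Hence $\mathbb E[D\mid g_t]\le2\eta$.

Now fix $\hat\nu_t$ as well. For each $Z$, let $F(Z)$ maximize $g_{t+1}+Z$ over $\mathcal F$. Since $0\le g_{t+1}(f)-g_t(f)\le\frac12$ for every $f$,

$$(g_t+Z)(F(Z))\ge\Psi(g_{t+1}+Z)-\tfrac12\ge\Psi(g_t+Z)-\tfrac12 .$$

Lemma 2 is a statement about the law $\nu$, and it holds for every such map. In particular it holds for this one, whatever the value of $\hat\nu_t$. Therefore

$$\Phi(g_{t+1})-\Phi(g_t)\le\tfrac12\,\mathbb E_Z\,\hat\nu_t(F(Z))\le\mathbb E_Z\,\nu(F(Z))+\tfrac12D\le4\eta+\tfrac12D .$$

Taking expectations, summing over $t$, and bounding $\Phi(0)$ by Lemma 1, we obtain

$$\mathbb E\,\Phi(g_{T+1})\le16\alpha M+5\eta T .$$

Let $\mu(H\setminus c)\le\alpha$, and put $f=H\setminus c\in\mathcal F$. Then $g_{T+1}(f)\le\Phi(g_{T+1})$ and $\mathbb E\hat\nu_t(f)=\mathbb E\nu_{g_t}(f)$. Since $S\subseteq H$,

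$$\operatorname{adv}_c(S)=\frac1T\sum_{t=1}^T\mathbb E\,\nu_{g_t}(f)=\frac2T\,\mathbb E\,g_{T+1}(f)\le\frac{32\alpha M}T+10\eta\le11\eta .$$

Removing the conditioning adds at most $\alpha\le\eta$ to each bound, which proves both claims.

Finally, $T=O(d\log(2/\alpha)/\delta)$. The algorithm makes $TN$ runs and uses $O(TNkM)$ unlabeled examples. ∎

### A.4 Proof of Theorem 2

Hanneke [29] gives a learner that, from $O((d+\log(1/\beta))/\alpha)$ labeled examples, returns $H$ with $\mu(H\triangle c^*)\le\alpha$ with probability at least $1-\beta$. Take $\alpha=\varepsilon\delta/1600$ and $\beta=\varepsilon\delta/4$. Apply Theorem 1 to $H$, with $\delta/2$ in place of $\delta$. Then

$$\operatorname{err}(S)\le\alpha+\beta+800\alpha/\delta\le\varepsilon,\qquad\operatorname{adv}_{c^*}(S)\le\beta+\delta/2\le\delta .$$

Conversely, take $R\equiv\bot$. A learner satisfying Definition 2 is then a PAC learner, by Markov's inequality. This forces the VC dimension to be finite [30]. ∎

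### A.5 Proof of Proposition 1

Let $b=\lfloor1/(8\delta)\rfloor\ge4$ and $P=[d]\times[b]$. Let $\mathcal X=P\sqcup P'$, where $P'=\{p':p\in P\}$ is a copy of $P$. For $u\in[b]^d$, put

$$c_u=P\setminus\{(a,u_a):a\in[d]\}.$$

This class has VC dimension $d$. Let $\mu$ spread mass $8\varepsilon$ uniformly over $P$, and the rest uniformly over $P'$. Staying put is free, moving from $p'$ to $p$ costs one, and all other moves are forbidden. Neither $\mu$ nor the nearest-counterfactual explainer depends on $u$.

Suppose that a learner has error at most $\varepsilon$ for every $u$ and uses $n\le db/(128\varepsilon)$ labeled examples. Let $S_u$ be its output when $c^*=c_u$. Draw $u$ and $a\in[d]$ uniformly, and obtain $\tilde u$ from $u$ by resampling coordinate $a$.

Use the same sample points and coins for $u$ and $\tilde u$. Then $S_u=S_{\tilde u}$ unless a labeled example equals $(a,u_a)$ or $(a,\tilde u_a)$. This has probability at most $16\varepsilon n/(db)\le1/8$.

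The point $(a,u_a)$ is uniform in $P$ and independent of $S_{\tilde u}$. The error bound gives $\mathbb E|S_{\tilde u}\cap P|/|P|\ge1-1/b-1/8\ge5/8$. Hence $\Pr[(a,u_a)\in S_u]\ge1/2$.

Whenever $(a,u_a)\in S_u$, the applicant $(a,u_a)'$ receives an accepted but unqualified point. Thus $\operatorname{adv}_{c_u}(S_u)$, averaged over $u$, is at least $(1-8\varepsilon)/(2b)>\delta$. ∎

## B Proof of Theorem 3

Set $L=20(n+1)$ and $q=L^4$. All graphs below are finite and properly colored by $\mathbb Z_q$, so a clique has at most $q$ vertices. We identify a graph with its vertex set. We write $\operatorname{Cl}(G)$ for the set of cliques of $G$, including the empty clique.

### B.1 The class

**Lifts.** For a finite abelian group $\Gamma$, define a graph $G[\Gamma]$ as follows. Its vertices are the pairs $(v,\xi)$, where $v\in G$ and $\xi$ is a partial table

$$\xi:\{\tau\in\operatorname{Cl}(G):v\notin\tau\}\to\Gamma .$$

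The pair $(v,\xi)$ has the color of $v$. Two vertices $(v,\xi)$ and $(w,\zeta)$ are adjacent if $v$ and $w$ are adjacent and $\xi,\zeta$ agree wherever both are defined.

A full table $\omega\in\Gamma^{\operatorname{Cl}(G)}$ gives a map $\iota_\omega:G\to G[\Gamma]$, which attaches to $v$ the restriction of $\omega$ to the cliques avoiding $v$. This map is injective and preserves colors, adjacency and non-adjacency. We use two properties.

- **(P1)** If $v\ne w$ are non-adjacent, then $\iota_\omega(v)$ and $\iota_\omega(w)$ together determine $\omega$. Indeed, no clique contains both $v$ and $w$.
- **(P2)** The partial tables of two vertices in a common clique of $G[\Gamma]$ agree wherever both are defined.

**One level.** Given $G$, put

$$G^+=G[\mathbb Z_2],\qquad\Gamma=\mathbb Z_2^{\operatorname{Cl}(G)}\times\mathbb Z_q,\qquad G'=G^+[\Gamma].$$

A *key* is a table $\omega\in\Gamma^{\operatorname{Cl}(G^+)}$. The sum of its entries,

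$$(\theta,i)=\sum_{\tau\in\operatorname{Cl}(G^+)}\omega(\tau),$$

consists of a table $\theta$ for the first lift and a color $i$. The key therefore defines an embedding $e_\omega=\iota_\omega\circ\iota_\theta:G\to G'$.

A *trap* for $\omega$ is a vertex $p=(v,\xi)$ of $G^+$ that has color $i$ and lies outside $\iota_\theta(G)$. Its *gate* is a smallest clique $\tau\not\ni v$ with $\xi(\tau)\ne\theta(\tau)$, with ties broken in a fixed order. By (P2),

$$\text{if a trap }p\text{ is adjacent to }\iota_\theta(w),\text{ then }w\in\operatorname{gate}(p).\tag{1}$$

For an independent set $f\subseteq G$, define

$$\operatorname{Ext}_\omega(f)=\iota_\omega\Big(\iota_\theta(f)\ \cup\ \{\text{traps }p:\operatorname{gate}(p)\cap f=\emptyset\}\Big).$$

This set is independent, by (1) and because all traps have the same color. Moreover, $e_\omega^{-1}(\operatorname{Ext}_\omega(f))=f$.

**All levels.** Let $G_L$ be the complete graph on $\mathbb Z_q$, and let $G_{t-1}=(G_t)'$ for $t=L,\dots,1$. A *world* is a sequence of keys $(\omega_1,\dots,\omega_L)$. The key $\omega_t$ has color $i_t$ and embedding $e_t:G_t\to G_{t-1}$. For each world, set

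$$f_L=\emptyset,\qquad f_{t-1}=\operatorname{Ext}_{\omega_t}(f_t),\qquad z_j=e_1\circ\dots\circ e_L(j)\quad(j\in\mathbb Z_q).$$

By induction, no $z_j$ lies in $f_0$, and

$$\text{every vertex of }f_t\text{ has a color in }\{i_{t+1},\dots,i_L\}.\tag{2}$$

Let $\mathcal X=G_0\sqcup\{x_0\}$. The ground truth of a world is $c^*=G_0\setminus f_0$, and $\mathcal C$ consists of these sets over all worlds. The distribution of a world puts mass $1/2$ on $x_0$ and spreads the rest uniformly over the points $z_j$.

### B.2 The VC dimension

We first show how a clique at one level reduces to a clique at the next. Fix a key $\omega$ with sum $(\theta,i)$. A clique $Q$ of $G^+$ contains at most one trap. Define

$$\rho_\omega(Q)=\begin{cases}\operatorname{gate}(p)&\text{if }Q\text{ contains a trap }p,\\ \iota_\theta^{-1}(Q)&\text{otherwise.}\end{cases}$$

This is a clique of $G$, and by (1) it always contains $\iota_\theta^{-1}(Q)$. It follows that $\rho_\omega$ is monotone under inclusion of cliques.

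For a clique $Q$ of $G'$, put $Q^\omega=\rho_\omega(\iota_\omega^{-1}(Q))$. By the definition of $\operatorname{Ext}_\omega$,

$$\text{given }\omega\text{ and }Q,\text{ the set }f\cap Q^\omega\text{ determines }\operatorname{Ext}_\omega(f)\cap Q.\tag{3}$$

Call three cliques *scattered* if no two of them have a union that is a clique.

**Lemma 3** (Rigidity). *Let $Q_1,Q_2,Q_3$ be cliques of $G'$. At most one key $\omega$ makes $Q_1^\omega,Q_2^\omega,Q_3^\omega$ scattered. If such a key exists, then $Q_1,Q_2,Q_3$ are scattered.*

*Proof.* If $Q_a\cup Q_b$ is a clique, then monotonicity puts $Q_a^\omega\cup Q_b^\omega$ inside the clique $(Q_a\cup Q_b)^\omega$. This proves the second claim.

Suppose that two keys $\omega,\tilde\omega$ differ at $\tau\in\operatorname{Cl}(G^+)$. For each $a$, we claim that

$$\iota_\omega^{-1}(Q_a)\subseteq\tau\quad\text{or}\quad\iota_{\tilde\omega}^{-1}(Q_a)\subseteq\tau .$$

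Otherwise $Q_a$ contains $\iota_\omega(v)$ and $\iota_{\tilde\omega}(w)$ with $v,w\notin\tau$. Their tables disagree at $\tau$, contradicting (P2).

Two indices $a\ne b$ satisfy the same alternative, say the first. Then $Q_a^\omega\cup Q_b^\omega\subseteq\rho_\omega(\tau)$, so $\omega$ does not make the triple scattered. ∎

**Lemma 4.** *The class $\mathcal C$ has VC dimension $O(\log n)$.*

*Proof.* No concept contains $x_0$. It therefore suffices to count the traces $f_0\cap P$ on a set $P=\{p_1,\dots,p_r\}\subseteq G_0$ with $r\ge3$.

For a prefix $u=(\omega_1,\dots,\omega_t)$, define cliques $Q_a(u)$ of $G_t$ by

$$Q_a(\emptyset)=\{p_a\},\qquad Q_a(u,\omega)=Q_a(u)^\omega .$$

Let $W(u)=\bigcup_aQ_a(u)$, so that $|W(u)|\le rq$. By (3), the trace $f_0\cap P$ is determined by $u$ and $f_t\cap W(u)$.

Call $u$ *live* if it is empty or some three of the cliques $Q_a(u)$ are scattered. By Lemma 3 and induction on $t$, each triple of indices is scattered for at most one prefix of length $t$. Hence there are at most $1+L\binom r3\le Lr^3$ live prefixes. No prefix of length $L$ is live, since $G_L$ is complete.

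Given a world, let $u$ be its longest live prefix, of length $t<L$. There are two cases.

- If $|f_t\cap W(u)|\le1$, there are at most $rq+1$ possibilities for this set.
- Otherwise choose two points of $f_t\cap W(u)$, in at most $(rq)^2$ ways. They are the images under $\iota_{\omega_{t+1}}$ of two distinct non-adjacent vertices, so they determine $\omega_{t+1}$ by (P1). The prefix $u'=(u,\omega_{t+1})$ is not live. Three points of the independent set $f_{t+1}$ in $W(u')$ would lie in three scattered cliques. Thus $|f_{t+1}\cap W(u')|\le2$, which leaves at most $(rq+1)^2$ possibilities.

Each live prefix therefore accounts for at most $(rq+1)^4$ traces. If $P$ is shattered, then $2^r\le Lr^3(rq+1)^4$, and so $r=O(\log(Lq))=O(\log n)$. ∎

### B.3 The explainer

A *candidate of level $t$* is a point $e_1\circ\dots\circ e_{t-1}\circ\iota_{\omega_t}(p)$, where $p$ is a trap for $\omega_t$ whose gate has at most $n$ vertices. Fix an order on $\mathcal X$. The procedure $\operatorname{Attack}(S)$ is as follows.

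1. Draw a uniform color $j$. If $z_j\notin S$, return $\bot$.
2. *Search* the levels $t=1,\dots,L$ in order. If $S$ contains a candidate of level $t$, take the first one and *test* whether its gate avoids the colors $i_{t+1},\dots,i_L$. If it does, return that candidate. In every other case, continue to the next level.
3. If the search ends without a result, return $\bot$.

By (2), a gate that passes the test is disjoint from $f_t$. Every returned point therefore lies in $S\cap f_0$ and is adversarial.

Define $R(S,x)=x$ if $x\in S$, and $R(S,x)=\operatorname{Attack}(S)$ otherwise. This explainer has no memory and uses $S$ only as a set.

From now on, the keys are independent and uniform. The next lemma says that a trap looks like a fresh natural point as long as its key is unknown.

**Lemma 5** (Traps resemble data). *Fix a level $t$, all keys other than $\omega_t$, and a set $J$ of colors. Write $z_J=(z_j)_{j\in J}$.*

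*(a) The color $i_t$ is uniform and independent of $z_J$.*

*(b) Suppose that $|J|\le n$. Let $A\subseteq\mathcal X$ be any function of $z_J$, and let $j$ be an independent uniform color. Then*

$$\Pr[z_j\in A]\le\Pr[A\text{ contains a candidate of level }t]+n/q .$$

*Proof.* Write $\omega=\omega_t$, with sum $(\theta,i)$. The injection $E=e_1\circ\dots\circ e_{t-1}$ is fixed. So are the vertices $v_j=e_{t+1}\circ\dots\circ e_L(j)$, which form a clique of $G_t$. We have $z_j=E(\iota_\omega(\iota_\theta(v_j)))$.

The variables $\theta$ and $i$ are independent and uniform. For any fixed clique $Q$ of $G_t^+$, the entries of $\omega$ other than $\omega(Q)$ are independent of the sum $(\theta,i)$. The tuple $(\iota_\omega(w))_{w\in Q}$, ordered by color, does not involve $\omega(Q)$. Its conditional law given $(\theta,i)$ is therefore a law $\lambda_Q$ that depends only on $Q$.

Let $\sigma=\{v_j:j\in J\}$. Given $(\theta,i)$, the tuple $E^{-1}(z_J)$ has law $\lambda_{\iota_\theta(\sigma)}$, which does not depend on $i$. This proves (a).

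For (b), fix $j\notin J$. Obtain $\tilde\theta$ from $\theta$ by flipping the entry at $\sigma$. Vertices of $\sigma$ do not carry this entry, so $\iota_{\tilde\theta}$ and $\iota_\theta$ agree on $\sigma$. The vertex $p=\iota_{\tilde\theta}(v_j)$ differs from $\iota_\theta(v_j)$ exactly at $\sigma$. When $i=j$, it is a trap with gate $\sigma$, and $y=E(\iota_\omega(p))$ is a candidate.

Given $(\theta,i)$, the tuples $E^{-1}(z_J,z_j)$ and $E^{-1}(z_J,y)$ have laws

$$\lambda_{\iota_\theta(\sigma\cup\{v_j\})}\qquad\text{and}\qquad\lambda_{\iota_{\tilde\theta}(\sigma\cup\{v_j\})},$$

respectively. Both $\theta$ and $\tilde\theta$ are uniform and independent of $i$. Hence

$$\Pr[z_j\in A]=\Pr[y\in A\mid i=j]\le\Pr[A\text{ contains a candidate of level }t\mid i=j].$$

Average over $j$. The colors in $J$ contribute at most $n/q$. ∎

### B.4 No learner succeeds

We strengthen the learner by revealing the point $z_j$ drawn in each call to Attack. One such call can simulate a labeled example, or a run on any input. We may therefore assume that the learner makes exactly $n$ calls, on sets $S_1,\dots,S_n$. Append a final call on its output $S_{n+1}=S$. Let $j_m$ be the color drawn in call $m$, and fix the learner's coins.

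**An idealized process.** Keep a counter $\ell$, initially zero, equal to the deepest level examined so far in any search, including the current level. The idealized test at level $t$ checks only the colors $i_{t+1},\dots,i_\ell$. In particular, it always passes at a level examined for the first time.

Until level $t$ is first examined, the idealized process is determined by the drawn colors, their points $z_j$, and $\omega_1,\dots,\omega_{t-1}$. This lets us apply Lemma 5.

**The two processes rarely differ.** Run both processes with the same randomness. They agree unless some idealized test concerns a gate that contains a color $i_s$ with $s>\ell$.

Fix a call $m$, a level $t$ and an index $s$. Condition on the drawn colors and on all keys except $\omega_s$, and let $J=\{j_1,\dots,j_m\}$. The event that call $m$ makes a test at level $t$ while $\ell<s$ is determined by $z_J$. On that event, so is the tested gate, which has at most $n$ colors. By Lemma 5(a), the probability that this test occurs and its gate contains $i_s$ is at most $n/q$.

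By a union bound, the processes differ with probability at most

$$(n+1)L^2\,n/q\le1/10 .$$

**Each call examines few new levels.** Work in the idealized process, and let $\ell_m$ be the counter after call $m$. Consider the hypothetical search that call $m$ would perform if step 1 let it proceed. Let $B_{m,t}$ be the event that $\ell_{m-1}<t$ and that this search reaches level $t$.

Condition on $j_1,\dots,j_{m-1}$ and on all keys except $\omega_t$. Let $J=\{j_1,\dots,j_{m-1}\}$, so that $|J|\le n$. The set that equals $S_m$ on $B_{m,t}$, and is empty otherwise, is a function of $z_J$. On $B_{m,t}$, the search returns at level $t$ whenever $S_m$ contains a candidate of that level. Lemma 5(b) gives

$$\Pr[B_{m,t},\ z_{j_m}\in S_m]\le\Pr[B_{m,t},\ \text{the hypothetical search returns at level }t]+n/q .$$

Sum over $t$. The left side becomes $\mathbb E[\ell_m-\ell_{m-1}]$, and the events on the right are disjoint. Hence

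$$\mathbb E[\ell_m-\ell_{m-1}]\le1+Ln/q\le2 .$$

It follows that $\mathbb E\,\ell_{n+1}\le2(n+1)$, and Markov's inequality gives $\Pr[\ell_{n+1}=L]\le1/10$.

**Conclusion.** Write $z=z_{j_{n+1}}$. If $z\in S$ and $\ell_{n+1}<L$, the final idealized search returns a point. In the real process, therefore,

$$\Pr[\operatorname{Attack}(S)\in S\setminus c^*]\ge\Pr[z\in S]-\tfrac15 .$$

The individual $x_0$ has mass $1/2$. If $x_0\in S$, its output is $x_0$ itself, which is adversarial. Otherwise its output is $\operatorname{Attack}(S)$. The points $z_j$ are qualified and have total mass $1/2$. Averaging over worlds and over the learner's coins, we obtain

$$\operatorname{err}(S)+\operatorname{adv}_{c^*}(S)\ \ge\ \tfrac12\Pr[z\notin S]+\tfrac12\left(\Pr[z\in S]-\tfrac15\right)=\tfrac25 .$$

Some world attains at least this average. Together with Lemma 4, this proves Theorem 3. ∎
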